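# Optimal Anytime Rates for Online Nonnegative Matrix Factorization With Stored Coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*— Online nonnegative matrix factorization (NMF) algorithms, such as the OR-NMF of Guan *et al.*, encode each sample on arrival and keep its coefficient while the bases change. We determine how fast the resulting reconstruction error can approach the global optimum. The samples are bounded and i.i.d., the dimension $m$ and rank $r<m$ are fixed, and the stream has no known end. If $b$ coefficients may be written per step, the optimal worst-case rate in expectation is $(b\Lambda(t))^{-1}$ for $r\ge2$ and $(b\Lambda(t))^{-2}$ for $r=1$, where $\Lambda(t)=\log t\cdot\log\log t\cdot\log\log\log t\cdots$. The lower bounds hold infinitely often for every algorithm, and the upper bounds use unrestricted memory and computation. For $r\ge2$ and $m\ge r+4$, each algorithm has a single distribution on which the lower bound holds up to an arbitrarily slowly vanishing factor, and on which a prescribed almost sure rate fails with probability one.**

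***Index Terms*— Anytime algorithms, lower bounds, nonnegative matrix factorization (NMF), online NMF, recourse.**

## I. Introduction

Nonnegative matrix factorization (NMF) [1] approximates a data matrix by a product $WH$ of nonnegative factors. Both factors are used in applications: the columns of $W$ are the learned parts, and the columns of $H$ represent the samples in later processing.

Several algorithms learn NMF from a stream [2]–[5]. The OR-NMF of Guan *et al.* [2] computes each coefficient once, stores it, and refits the bases to the stored coefficients. Its convergence analysis and its efficiency experiments both rest on the error of reconstructing all past samples from the current bases and the stored coefficients. Guan *et al.* argue that this error converges almost surely, but their $O(1/\sqrt k)$ rate concerns only the inner solver. Later analyses [6], [7] concern stationarity of the bases. Two questions remain: 1) how fast can this error approach the optimum if the bases may be updated in any way at all, and 2) how much is gained by revising a few old coefficients per step?

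In this paper, we answer both questions up to constant factors, for bounded i.i.d. streams of unknown length with fixed dimension $m$ and rank $r<m$. With $b$ coefficients written per step, the best rate valid for all distributions and all large times is
$$\frac{1}{b\,\log t\cdot\log\log t\cdot\log\log\log t\cdots}$$
for $r\ge2$, and its square for $r=1$. Thus no learning rate, averaging scheme, or buffer of constant length gives a polynomial rate. The benchmark is the global optimum, although the rank-one lower bound also holds against the worst local optimum. We extend the lower bound to a single distribution when $r\ge2$ and $m\ge r+4$, and find the optimal rates when $b$ grows as a small power of $t$.

The reason is as follows. After $n$ samples, an algorithm cannot rank two solutions whose costs differ by $1/n$. To attain even a logarithmic rate, it must correct a wrong choice by about time $e^n$. The correction spoils the stored coefficients, and the best the algorithm can do is to spread this cost over $[n,e^n]$. At rank one it can rotate the basis gradually. At higher ranks, nonnegativity can separate the solutions by a barrier.

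## II. Online NMF With Stored Coefficients

Fix $m>r\ge1$, and let $\mathcal P$ be the set of distributions on $\{v\in\mathbb R^m_+:\|v\|\le1\}$. Given i.i.d. samples $v_1,v_2,\ldots$ from $P\in\mathcal P$, put $V_t=[v_1,\ldots,v_t]$ and
$$\ell(v,W)=\min_{h\in\mathbb R_+^r}\tfrac12\|v-Wh\|^2,\qquad f(W)=\mathbb E\,\ell(v,W),\qquad f^*=\min_{W\in\mathbb R_+^{m\times r}}f(W).$$
At step $t$, an algorithm outputs $W_t\in\mathbb R_+^{m\times r}$ and $H_t\in\mathbb R_+^{r\times t}$ as measurable functions of $V_t$ and an independent random seed. Its error and expected excess error are
$$g_t=\frac1{2t}\|V_t-W_tH_t\|_F^2,\qquad \rho_t(P)=\mathbb E g_t-f^*. \tag{1}$$

The algorithm has *budget* $b\ge1$ if, at every step, there is a real $r\times r$ matrix $\Gamma_t$ such that the first $t-1$ columns of $H_t$ agree with those of $\Gamma_tH_{t-1}$, with at most $b-1$ exceptions. Memory and computation are unrestricted. OR-NMF on an unbounded stream has $b=1$ and $\Gamma_t=\mathrm{Id}$, and $g_t$ is the objective in [2, eq. (6) and Sec. V-A]. Re-encoding a buffer of the latest $b$ samples has budget $b$. The matrix $\Gamma_t$ covers methods such as [5], which transform all old coefficients linearly.

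Let $\Sigma=\mathbb E vv^T$, let $f_t$ and $\Sigma_t$ be the empirical versions of $f$ and $\Sigma$, and put
$$\varepsilon_t=\sup_{W\ge0}|f_t(W)-f(W)|+\|\Sigma_t-\Sigma\|_2 .$$
Every nonzero $W$ generates the same cone as a matrix with columns on the simplex. For such a matrix, an optimal $h$ satisfies $\|h\|_1=\|Wh\|_1\le\sqrt m$, so $\ell(v,\cdot)$ is Lipschitz uniformly in $v$. A bounded class that is uniformly Lipschitz in a bounded finite-dimensional parameter has expected uniform deviation $O(t^{-1/2})$, uniformly in $P$ [8, Ex. 19.7 and Cor. 19.35]. Hence, for some $K=K(m,r)$,
$$\mathbb E\varepsilon_t\le K/\sqrt t,\qquad \mathbb E f(\widehat W_t)-f^*\le 2K/\sqrt t, \tag{2}$$
where $\widehat W_t$ is a minimizer of $f_t$ with columns on the simplex.

Learning the bases alone is therefore statistically easy. So is a known horizon $T$: the usual explore-then-commit rule encodes the first $n=\lceil T^{2/3}\rceil$ samples by zero and the rest with $\widehat W_n$, giving $\rho_T=O(T^{-1/3})$. This section studies guarantees that hold at all large times.

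### A. Algorithm

Define
$$\Lambda(t)=1\quad(1\le t\le e),\qquad \Lambda(t)=\log t\cdot\Lambda(\log t)\quad(t>e). \tag{3}$$
This function is continuous and nondecreasing. Where it has $k\ge1$ logarithmic factors, $t\Lambda'(t)/\Lambda(t)\le k/\log t\le1$. Thus $\Lambda(t)/t$ is nonincreasing, and (3) gives
$$\log t\le\Lambda(t)\le\log^2t,\qquad \Lambda(t^x)\le x^2\Lambda(t)\qquad(t\ge e,\ x\ge1). \tag{4}$$
The substitution $u=e^y$ shows that
$$S(t)=\int_1^t\frac{du}{u\Lambda(u)}\quad\text{satisfies}\quad S(e^t)=S(t)+1\qquad(t\ge1). \tag{5}$$
We measure time by the clock $s(t)=S(t^{1/10})$, an increasing bijection from $[1,\infty)$ to $[0,\infty)$. For $t\ge e^{20}$ and $\sqrt t\le u\le t$, (4) and (5) give
$$s^{-1}(s(t)-1)=\Big(\frac{\log t}{10}\Big)^{10},\qquad s'(u)\le\frac{40}{u\Lambda(t)}. \tag{6}$$

Table I summarizes the method. It has budget $b$ with $\Gamma_t=\mathrm{Id}$. It keeps all samples and solves batch problems exactly, since its purpose is to show that the lower bound is sharp.

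TABLE I. ALGORITHMS ATTAINING THE OPTIMAL RATES (STEP $t$)

| **Algorithm 1**: Encoding | **Algorithm 2**: Bases for $r\ge2$ | **Algorithm 3**: Basis for $r=1$ |
|---|---|---|
| 1: Receive $v_t$ and compute $W_t$ by Algorithm 2 or 3 | 1: At the start, draw $U$ uniformly from $[0,1)$ | 1: Let $n_k=\lfloor s^{-1}(k/2)\rfloor$ for $k\ge0$, and $n_{-1}=1$ |
| 2: Remove the first $\min\{b,t\}-1$ samples from a FIFO queue | 2: Let $\tau_k=s^{-1}(k+U)$ for $k\ge0$ | 2: Let $\hat w_k=\widehat W_{n_k}/\Vert\widehat W_{n_k}\Vert$ |
| 3: Encode these samples and $v_t$ optimally under $W_t$ | 3: If $t<\tau_0$, set $W_t=\widehat W_1$ | 3: Write $2s(t)=k+\alpha$ with $k$ an integer and $0\le\alpha<1$ |
| 4: Append these samples and $v_t$ to the queue | 4: If $\tau_k\le t<\tau_{k+1}$, set $W_t=\widehat W_{\lfloor\tau_k\rfloor}$ | 4: Let $W_t$ be $(1-\alpha)\hat w_{k-1}+\alpha\hat w_k$ scaled to unit length |

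### B. Convergence Analysis

Throughout, $q=2$ if $r=1$ and $q=1$ if $r\ge2$.

*Theorem 1:* There is $C=C(m,r)$ such that, for every constant budget $b$, Algorithm 1 satisfies
$$\limsup_{t\to\infty}\ (b\Lambda(t))^q\sup_{P\in\mathcal P}\rho_t(P)\le C .$$

*Proof:* The queue always consists of the last $t$ items appended. Hence, for large $t$, every column of $H_t$ was last written at a step in $(t-t/b,\,t]$, with at most $b$ columns per step. In each case we bound $f_t(W_t)$ first and then the extra cost of the stale coefficients.

*1) Rank $r\ge2$:* Let $\tau$ be the last $\tau_k\le t$. Since $s(\tau)>s(t)-1$ and $U$ is independent of the data, (2) and (6) give
$$\mathbb Ef_t(W_t)-f^*\le O(\log^{-5}t). \tag{7}$$
A column is optimal for $W_t$ unless it was last written before $\tau$. There are at most $\tau$ such columns, and none if $\tau\le t-t/b$. Each has $\|h\|_1\le\sqrt m$ and so costs at most $m$. The points $\tau_k$ have intensity $s'(u)\,du$. Treating $\tau\le\sqrt t$ separately, we get
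$$\mathbb E[g_t-f_t(W_t)]\le \frac m{\sqrt t}+m\int_{\max\{\sqrt t,\ t-t/b\}}^t\frac ut\,s'(u)\,du\le\frac m{\sqrt t}+\frac{40m}{b\Lambda(t)} .$$

*2) Rank $r=1$:* The matrix $\Sigma$ has a nonnegative top eigenvector, so for unit $w\ge0$,
$$f(w)-f^*=\tfrac12w^T(\|\Sigma\|_2\,\mathrm{Id}-\Sigma)w .$$
This quadratic form is convex, and the vector normalized in Algorithm 3 has squared length at least $1/2$. Since $(k-1)/2>s(t)-1$, (7) holds again.

The same length bound and $\|\hat w_k-\hat w_{k-1}\|\le\sqrt2$ give $\|W_t-W_u\|\le4|s(t)-s(u)|$. A sample $v$ encoded at step $u$ costs exactly $\ell(v,W_t)+\frac12\langle W_t-W_u,v\rangle^2$. Treating $u<\sqrt t$ separately and using (6),
$$g_t-f_t(W_t)\le\frac1{\sqrt t}+\frac{8\cdot40^2}{\Lambda(t)^2}\cdot\frac bt\sum_{t-t/b<u\le t}\log^2\frac tu .$$
The sum multiplied by $b/t$ is at most $8/b^2$. For $b=1$, compare it with $\int_0^1\log^2x\,dx=2$. For $b\ge2$, there are at most $2t/b$ terms and $\log(t/u)\le2/b$.

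In both cases the right side of (7) is $o(\Lambda(t)^{-2})$ by (4), which completes the proof. ■

### C. Lower Bound

*Theorem 2:* There is $c=c(r)>0$ such that, for all $m>r$, every algorithm with constant budget $b$ satisfies
$$\limsup_{t\to\infty}\ (b\Lambda(t))^q\sup_{P\in\mathcal P}\rho_t(P)\ge c .$$
For $r=1$, the supremum may be restricted to distributions for which every local minimizer of $f$ is global.

We prepare the proof with two lemmas. The first shows that stored coefficients keep an accurate factorization from moving quickly. The second gives the cost of crossing a barrier.

Our distributions are supported in a subspace $L\subset\mathbb R^m$ of dimension $r+1$. Let $\lambda(P)$ be the least eigenvalue of $\Sigma$ on $L$. A *direction* is a unit vector of $L$ up to sign. Directions form a compact space under the metric $d(z,z')=\min_\pm\|z\pm z'\|$, and $d(z,z')^2=2(1-|\langle z,z'\rangle|)$. With $\Pi_z=\mathrm{Id}-zz^T$, define the continuous nonnegative function
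$$\Phi_P(z)=z^T\Sigma z-\lambda(P)+\mathbb E\operatorname{dist}^2(\Pi_zv,\mathbb R_+^m).$$
Every $W$ has a direction $z$ orthogonal to its columns, and then
$$\|v-Wh\|^2=\langle z,v\rangle^2+\|\Pi_zv-Wh\|^2 . \tag{8}$$
Therefore $2f(W)\ge\lambda(P)+\Phi_P(z)$.

Call $P$ *tight* if $2f^*=\lambda(P)>0$. Call $z$ *simplicial* if the cone $L\cap z^\perp\cap\mathbb R^m_+$ is generated by $r$ vectors. If $\lambda(P)>0$ and $\Phi_P$ has a simplicial zero, then taking these generators as $W$ in (8) shows that $P$ is tight.

Choose a direction $z_t$ orthogonal to the columns of $W_t$ by a fixed measurable rule, and put $Z_t=g_t-f^*+2\varepsilon_t$. Since $g_t\ge f(W_t)-\varepsilon_t$, every tight $P$ satisfies
$$Z_t\ge\tfrac12\Phi_P(z_t)+\varepsilon_t,\qquad \mathbb EZ_t\le\rho_t(P)+2K/\sqrt t . \tag{9}$$

*Lemma 1:* Let $P$ be tight with $\lambda(P)\ge4\kappa>0$. If $t\le t'\le2t$ and steps $t+1,\ldots,t'$ make at most $\kappa t$ exceptions in total, then
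$$d(z_t,z_{t'})^2\le\frac4\kappa\,(Z_t+Z_{t'}).$$

*Proof:* If $\varepsilon_t>\kappa$, the claim follows from (9). Assume $\varepsilon_t\le\kappa$, and write $d=d(z_t,z_{t'})$. By (8) and tightness,
$$\|\Pi_{z_t}V_t-W_tH_t\|_F^2=t\,(2g_t-z_t^T\Sigma_tz_t)\le2tZ_t, \tag{10}$$
and likewise at $t'$.

Let $J$ be the set of indices $i\le t$ that are not exceptions in these steps, and let a superscript $J$ select those columns. Then $H_{t'}^J=\Gamma H_t^J$ for some $\Gamma$. Consider
$$X=\begin{bmatrix}W_tH_t^J\\ W_{t'}H_{t'}^J\end{bmatrix},\qquad G=\begin{bmatrix}\Pi_{z_t}\\ \Pi_{z_{t'}}\end{bmatrix}.$$
The matrix $X$ has rank at most $r$. The least eigenvalue of $G^TG=2\,\mathrm{Id}-z_tz_t^T-z_{t'}z_{t'}^T$ is $d^2/2$. The least eigenvalue of $V_t^J(V_t^J)^T$ on $L$ is at least $t(\lambda(P)-\varepsilon_t-\kappa)\ge2\kappa t$. So the $(r+1)$th singular value of $GV_t^J$ has square at least $\kappa td^2$. The Eckart–Young theorem and (10) now give
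$$\kappa td^2\le\|GV_t^J-X\|_F^2\le2tZ_t+2t'Z_{t'}\le4t(Z_t+Z_{t'}).\qquad■$$

We apply Lemma 1 to consecutive points of the grid $t_0=n$, $t_{j+1}=t_j+\lfloor\kappa t_j/b\rfloor$, where $\kappa\le1/4$ and $n\ge b/\kappa$. Let $M$ be the first index with $t_M\ge e^n$. As $n\to\infty$,
$$\sum_{j=0}^M\frac1{b\Lambda(t_j)}\le\frac5\kappa,\qquad \sum_{j=0}^\infty t_j^{-1/(2q)}\to0,\qquad \frac n{b\Lambda(t_M)}+\frac n{\sqrt{t_M}}\to0. \tag{11}$$
Indeed, $t_j-t_{j-1}\ge\kappa t_j/(4b)$, so $S(t_j)-S(t_{j-1})\ge\kappa/(4b\Lambda(t_j))$. By (5), the terms $1\le j<M$ of the first sum total at most $4/\kappa$, and the other two are at most one each. The second statement follows from geometric growth, and the third from $\Lambda(e^n)=n\Lambda(n)$.

For $k\ge3$, a *$k$-way tie* consists of distributions $P_0,R_1,\ldots,R_k\in\mathcal P$, supported in $L$, such that:

1. $\lambda(P_0)>0$, all zeros of $\Phi_{P_0}$ are simplicial, and these zeros form a disjoint union of compact sets $F_1,\ldots,F_k$;
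2. for each $i$, the common zeros of $\Phi_{P_0}$ and $\Phi_{R_i}$ form a nonempty subset of $F_i$.

A common zero is a least eigenvector for both distributions. Hence, for $0<\Delta<1$, the mixture $P=(1-\Delta)P_0+\Delta R_i$ has $\Phi_P=(1-\Delta)\Phi_{P_0}+\Delta\Phi_{R_i}$ and is tight.

*Lemma 2:* Every $k$-way tie has a constant $c>0$ with the following property. Fix an algorithm with budget $b$ and positive numbers $a_t\to0$. For all large $n$, there is $i$ such that $P=(1-\Delta)P_0+\Delta R_i$, with $\Delta=1/(kn)$, satisfies both of the following.

(a) $\rho_t(P)\ge c/(b\Lambda(t))$ for some $t\ge n$.

(b) For some $N$, with probability at least $1-3/k$ there is $t\in[n,N]$ with $g_t-f^*\ge a_t$.

*Proof:* Put $\kappa=\lambda(P_0)/8$, so that $\lambda(P)\ge4\kappa$. Let the sets $F_i$ have mutual distances at least $3\delta>0$, and let $O_i$ be the open $\delta$-neighborhood of $F_i$. By compactness, there is $0<\eta\le\kappa\delta^2/8$ such that
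$$\Phi_{P_0}\ge4\eta\ \text{ outside }\bigcup_iO_i,\qquad \Phi_{P_0}+\Phi_{R_i}\ge2\eta\ \text{ outside }O_i\ \text{ for each }i.$$
Choose $i$ such that $z_n\in O_i$ has probability at most $1/k$ under $P_0$. The laws of $n$ samples under $P_0$ and $P$ differ by at most $n\Delta=1/k$ in total variation. So this event has probability at most $2/k$ under $P$.

Suppose that $z_n\notin O_i$ and $Z_{t_j}<\eta$ for all $j\le M$. By (9), each $z_{t_j}$ lies in one of the neighborhoods. By Lemma 1, consecutive ones are less than $\delta$ apart, so all lie in the same neighborhood. Thus $z_{t_M}\notin O_i$, and (9) gives $Z_{t_M}\ge\eta\Delta$. We have shown that
$$\Pr\Big\{\max_{j\le M}Z_{t_j}\ge\eta\ \text{ or }\ Z_{t_M}\ge\eta\Delta\Big\}\ge1-\frac2k\ge\frac13. \tag{12}$$
Take $c=\eta\kappa/20$. If (a) fails, Markov's inequality, (9), and (11) give
$$\frac13\le\frac1\eta\sum_{j=0}^M\mathbb EZ_{t_j}+\frac{kn}\eta\,\mathbb EZ_{t_M}\le\frac14+o(1),$$
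which is false for large $n$.

For (b), note that (12) holds with any final index in place of $M$. By (2) and (11), we may take $n$ so large that $a_t\le\eta/2$ for $t\ge n$ and $\sum_{j\ge0}\Pr\{2\varepsilon_{t_j}>\eta/2\}\le1/(2k)$. Then choose a final grid point $N$ so large that $a_N\le\eta\Delta/2$ and $\Pr\{2\varepsilon_N>\eta\Delta/2\}\le1/(2k)$. Since $g_t-f^*=Z_t-2\varepsilon_t$, (12) implies (b). ■

*Proof of Theorem 2:* Let $L=\operatorname{span}(e_1,\ldots,e_{r+1})$. It suffices to find, for every large $n$, a distribution $P$ and a time $t\ge n$ with $\rho_t(P)\ge c\,(b\Lambda(t))^{-q}$.

*1) Rank $r=1$:* Let $P_0$ be uniform on $\{e_1,e_2\}$. Under $P_0$, one of the two events $d(z_n,e_i)\ge1/\sqrt2$ has probability at least $1/2$. Relabel so that $i=2$. Let $P$ return $e_1$ with probability $\Delta=1/(4n)$ and draw from $P_0$ otherwise. Under $P$ the event has probability at least $1/4$, so $\mathbb E\,d(z_n,e_2)>1/6$.

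The distribution $P$ is tight, and we may take $\kappa=1/16$. Moreover, $\Phi_P(z)\ge\Delta\langle z,e_1\rangle^2\ge\Delta\, d(z,e_2)^2/2$. Lemma 1, (9), and the triangle inequality give
$$d(z_n,e_2)\le16\sum_{j=0}^M\sqrt{Z_{t_j}}+4\sqrt{nZ_{t_M}} .$$
Suppose that $\rho_t(P)<c\,(b\Lambda(t))^{-2}$ for all $t\ge n$. Taking expectations and using Jensen's inequality, (9), and (11), we obtain $1/6\le1280\sqrt c+o(1)$. This is false for $c=10^{-8}$ and large $n$.

On unit vectors, $f(w)=\frac12(1-p_1w_1^2-p_2w_2^2)$ with $p_1>p_2>0$. Shifting squared mass to the first coordinate strictly lowers $f$, so every local minimizer is global.

*2) Rank $r\ge2$:* By Lemma 2(a), it is enough to exhibit a three-way tie. Put $\mathbf 1=e_1+e_2+e_3$ and
$$u_i=\tfrac12\big(e_i+\tfrac1{12}\mathbf 1\big)\quad(i\le3),\qquad u_i=e_i\quad(4\le i\le r+1).$$
Let $P_0$ be uniform on these points, and let $R_i$ be the point mass at $u_i$ for $i\le3$.

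The least eigenspace of $P_0$ on $L$ is the plane $E=\operatorname{span}(e_1,e_2,e_3)\cap\mathbf 1^\perp$, with eigenvalue $1/(4(r+1))$. Every direction in $E$ is simplicial, since its cone is the direct sum of a pointed planar cone and $r-2$ rays. For a direction $x\in E$ and $i,j\le3$,
$$(\Pi_xu_i)_j=\tfrac12\big(\delta_{ij}+\tfrac1{12}-x_ix_j\big).$$
So the zeros of $\Phi_{P_0}$ are the directions $x\in E$ with $x_ix_j\le1/12$ for all $i\ne j$.

The three permutations of $(1,1,-2)/\sqrt6$ violate this condition. They cut the circle of directions in $E$ into three arcs, and the $i$th arc contains the unique direction with $x_i=0$. Let $F_i$ be the set of zeros in that arc. Since $\langle x,u_i\rangle=x_i/2$ on $E$ and $\lambda(R_i)=0$, that direction is the only common zero of $\Phi_{P_0}$ and $\Phi_{R_i}$. This is a three-way tie. ■

## III. Extensions

This section shows that the slow rate already occurs on one fixed distribution, and determines the effect of a growing budget.

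### A. A Single Distribution

*Theorem 3:* Let $r\ge2$ and $m\ge r+4$. For every algorithm with constant budget and every positive sequence $a_t\to0$, there is $P\in\mathcal P$ such that:

1. $\rho_t(P)\ge a_t/\Lambda(t)$ for infinitely many $t$;
2. almost surely, $g_t-f^*\ge a_t$ for infinitely many $t$.

*Proof:* The proof has three steps: 1) embedding a planar problem; 2) finding samples that remove any chosen interval of optimal solutions; and 3) nesting infinitely many ties.

*Step 1:* We use a moment-matching fact. Given a bounded set in $\mathbb R^2$ and a disc centered at zero, there are $\theta\in(0,1)$ and $\sigma>0$, with $\sigma$ less than the radius, such that the following holds. For every distribution $\mu$ on the set, some $\mu'$ uniform on three points of the disc makes $\theta\mu+(1-\theta)\mu'$ have mean zero and covariance $\sigma^2\mathrm{Id}$.

To see this, take a centered equilateral triangle strictly inside the disc, whose vertices have covariance $\sigma^2\mathrm{Id}$. The required mean and covariance of $\mu'$ are $O(\theta)$ and $\sigma^2\mathrm{Id}+O(\theta)$, uniformly in $\mu$. For small $\theta$, a small affine perturbation of the triangle supplies them.

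Consider the triangle
$$D=\{y\in\mathbb R^2:\ y_1\le1,\ \ y_1+2y_2\le6,\ \ -2y_1-y_2\le6\},$$
and write its inequalities as $\langle\nu_i,y\rangle\le1$ for $i\le3$. It contains the unit disc and lies in the disc of radius $9$. Apply moment matching to the uniform distribution on $\nu_1,\nu_2,\nu_3$ and the disc of radius $1/9$. This gives points $\nu_4,\nu_5,\nu_6$ and probabilities $\omega_1^2,\ldots,\omega_6^2$ with all $\omega_i>0$.

In the first six coordinates of $\mathbb R^m$, put $\omega=(\omega_i)$ and $(Ay)_i=-\omega_i\langle\nu_i,y\rangle$. Then $\|\omega\|=1$, $A^T\omega=0$, and $A^TA=\sigma_0^2\mathrm{Id}$ with $0<\sigma_0<1/9$. The vector $v(y)=(\omega+Ay)/2$ is nonnegative exactly when $y\in D$, and its norm is then at most one. Let $L$ be spanned by $\omega$, the range of $A$, and the $r-2$ vectors $e_7,\ldots,e_{r+4}$.

For a nonempty finite $Y\subset D$, apply moment matching to the uniform distribution on $Y$ and the unit disc, with the same $\theta,\sigma$ for every $Y$. Let $y$ have the resulting law. Define $Q_Y$ to return each of $v(y),e_7,\ldots,e_{r+4}$ with probability $1/(r-1)$. All $Q_Y$ have the same $\Sigma$. It is positive definite on $L$, and its least eigenspace there is the range of $A$. As before, every direction in this plane is simplicial.

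For a slope $x\in\mathbb R\cup\{\infty\}$, let $\pi_x$ be the orthogonal projection of $\mathbb R^2$ onto the line of slope $x$. Let $z(x)$ be the direction in the range of $A$ orthogonal to the image of that line. Then $\Pi_{z(x)}v(y)=v(\pi_xy)$. Say that $y$ *blocks* $x$ if $\pi_xy\notin D$. Points of the unit disc block nothing. Hence the zeros of $\Phi_{Q_Y}$ are exactly the $z(x)$ for which no point of $Y$ blocks $x$.

*Step 2:* For finite $x$, write $\pi_xy=\xi\cdot(1,x)$. The point $y_{\alpha,\beta}=(1-\alpha\beta,\ \alpha+\beta)$ has
$$\xi=1-\frac{(x-\alpha)(x-\beta)}{1+x^2},$$
so it blocks the interval $(\alpha,\beta)$. We use only the pairs $0\le\alpha<\beta\le2$ and the two pairs $(1,3)$ and $(-2,0)$. All these points lie in $D$; for the second inequality, use $y_1+2y_2=5-(2-\alpha)(2-\beta)$.

For $x\in[\frac12,1]$, these pairs satisfy $(x-\alpha)(x-\beta)\le3$, and $\xi\cdot(1,x)\in D$ whenever $-2\le\xi\le1$. So, within $[\frac12,1]$, the point $y_{\alpha,\beta}$ blocks exactly the slopes in $(\alpha,\beta)$.

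The vertex $y^*=(-6,6)$ has $\xi=6(x-1)/(1+x^2)$. Its projection violates the second inequality of $D$ exactly when $(x-2)(x+1)>0$ or $x=\infty$. It violates the third exactly when $(2x-1)(x+1)<0$. It violates none for $x\in[\frac12,1]$. Consequently, $Y=\{y^*,y_{1,3},y_{-2,0}\}$ blocks exactly the complement of $[\frac12,1]$. Write $Q_*$ for the corresponding distribution, and write $Q_{\alpha,\beta}=Q_{\{y_{\alpha,\beta}\}}$ for $0\le\alpha<\beta\le2$.

Call a countable mixture of these distributions *admissible* if $Q_*$ has positive weight. Its *free set* is $[\frac12,1]$ with the intervals $(\alpha,\beta)$ of positive weight removed. The zeros of its function $\Phi$ are the $z(x)$ with $x$ free. All admissible mixtures with nonempty free set are thus tight and have the same $f^*$.

*Step 3:* Start with $P^{(2)}=Q_*$. For $k\ge3$, suppose that $P^{(k-1)}$ is a finite admissible mixture whose free set is a closed interval of positive length. Take a tolerance $0<\zeta_k\le2^{-k}$, and choose disjoint closed subintervals $I_1,\ldots,I_k$ of positive length.

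Let $\bar Q$ be the average of $Q_{\alpha,\beta}$ over the components $(\alpha,\beta)$ of $(0,2)\setminus\bigcup_iI_i$. Let $R_i$ be the corresponding average for $(0,2)\setminus I_i$. By Step 2,
$$P_0=(1-\zeta_k/2)P^{(k-1)}+(\zeta_k/2)\bar Q$$
and $R_1,\ldots,R_k$ form a $k$-way tie with $F_i=z(I_i)$.

Apply Lemma 2 with $n\ge k$ so large that $\Delta\le\zeta_k/2$ and $2a_t\le c/b$ for all $t\ge n$. Call the resulting mixture $P^{(k)}$. Its free set is one of the $I_i$, and $P^{(k)}\ge(1-\zeta_k)P^{(k-1)}$ weight by weight. There are times $T_k,N_k\ge k$ such that, under $P^{(k)}$,
$$\rho_{T_k}\ge\frac{2a_{T_k}}{\Lambda(T_k)},\qquad \Pr\{g_t-f^*\ge a_t\text{ for some }t\in[k,N_k]\}\ge1-\frac3k. \tag{13}$$

Since the tolerances are summable, the mixture weights converge in $\ell_1$ to those of an admissible $P$. Its free set is a nested intersection of closed intervals and is nonempty, so $f^*$ is unchanged. Moreover, $P\ge(1-\sum_{j>k}\zeta_j)P^{(k)}$. Thus, for any nonnegative function of the seed and the first $t$ samples, its expectation under $P$ is at least $(1-\sum_{j>k}\zeta_j)^t$ times its expectation under $P^{(k)}$.

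The tolerances $\zeta_j$ with $j>k$ are chosen after $T_k$ and $N_k$. We take them so small that (13) holds under $P$ with $a_{T_k}$ in place of $2a_{T_k}$ and $4/k$ in place of $3/k$. This puts only finitely many constraints on each $\zeta_j$. The first claim follows at once. For the second, given any $n$, letting $k\to\infty$ shows that almost surely $g_t-f^*\ge a_t$ for some $t\ge n$. ■

### B. Growing Budgets

*Theorem 4:* Let the budget at step $t$ be $\lceil t^p\rceil$, where $0<p<1/2$ if $r\ge2$ and $0<p<1/4$ if $r=1$. Then the bounds of Theorems 1 and 2 hold with $t^p\log t$ in place of $b\Lambda(t)$. The constants also depend on $p$, and the upper bound uses a different clock.

*Proof:* For the upper bound, choose $\gamma>1$ with $1/(2\gamma)>qp$, and use the clock $s(t)=\log(1+\log t)/\log\gamma$ in Table I. Then $s^{-1}(s(t)-1)\ge t^{1/\gamma}/e$. The right side of (7) becomes $O(t^{-1/(2\gamma)})$, which is $o((t^p\log t)^{-q})$.

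For large $t$, all columns were written during the last $3t^{1-p}$ steps, over which the clock advances by $\chi=O(1/(t^p\log t))$. For $r\ge2$, some $\tau_k$ falls in this period with probability at most $\chi$, so stale columns add at most $m\chi$ in expectation. For $r=1$, they add at most $8\chi^2$.

For the lower bound, use the grid $t_0=n$, $t_{j+1}=t_j+\lfloor\kappa t_j^{1-p}/2\rfloor$, and let $M$ be the first index with $t_M\ge n^{2/p}$. At most $\kappa t_j$ exceptions occur between $t_j$ and $t_{j+1}$, so Lemma 1 applies. Comparison with integrals gives
$$\sum_{j=0}^M\frac1{t_j^p\log t_j}=O\Big(\int_n^{2n^{2/p}}\frac{du}{u\log u}\Big)=O(1),\qquad \sum_{j\ge0}t_j^{-1/(2q)}=O\big(n^{p-1/(2q)}\big)\to0,$$
with constants depending only on $p$ and $\kappa$. Also $n/t_M^p+n/\sqrt{t_M}\to0$. These estimates replace (11). The proofs of Lemma 2(a) and Theorem 2 use the budget only through Lemma 1 and (11), so they go through with a new constant $c$. ■

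## IV. Related Works

This section reviews the closest results and states how ours differ.

### A. Online NMF

Mairal *et al.* [3] proved almost sure convergence of online matrix factorization to the stationary set under regularity assumptions, and the analysis of OR-NMF [2] follows their outline. Lyu *et al.* [6] treated Markovian data. Lyu [7] obtained polynomial rates for the first-order optimality gap, using suitably weighted surrogates. These rates concern the bases and are compatible with our bounds, which concern the unweighted error (1) of the stored factorization. We know of no earlier lower bound on the anytime rate of this error.

### B. Irrevocable Encodings and Recourse

The closest model is the online PCA of Boutsidis *et al.* [9], in which each sample is embedded irrevocably on arrival. Liberty *et al.* [10] studied the analogous problem for $k$-means. Both handle adversarial streams by allowing extra dimensions or clusters, whereas we keep the rank fixed and assume i.i.d. data.

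Consistent clustering [11] and consistent low-rank approximation [12] bound the total movement of the centers or the subspace, and they re-encode old samples for free. In our model the bases move freely and the coefficients are constrained. Lemma 1 converts this constraint into a bound on movement.

### C. Techniques

Products of iterated logarithms are familiar from universal codes and priors for the integers [13], [14] and from unbounded search [15]. Shifting a schedule by a uniform random phase is a standard device in online algorithms [16]. The change of distribution in our lower bounds is Le Cam's method [17]. Viewing low-rank NMF through planar sections of the orthant is also classical [18].

## V. Conclusion

This paper determined the optimal anytime rate of the reconstruction error in online NMF with stored coefficients, for bounded i.i.d. data of fixed dimension and rank. With a constant budget $b$, the rate is $(b\Lambda(t))^{-2}$ at rank one and $(b\Lambda(t))^{-1}$ at every higher rank below the dimension. A better update of the bases therefore cannot give OR-NMF a polynomial worst-case rate toward the global optimum in this error. Such a rate becomes attainable when the number of revised coefficients per step grows as a power of $t$. We did not address computationally efficient ways to attain these rates, or the optimal rate relative to the worst local optimum for $r\ge2$.
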